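\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SI}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The reach time of a closed string to within one period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A closed string of length $2\pi$, initially at rest, is driven at one point by a load of magnitude at most $1$. Lokutsievskiy and Ovseevich found algebraic formulas for the limit shape of its reachable sets and for the asymptotics of the minimum time needed to reach an even state with bounded slope and velocity. We give short elementary proofs of both formulas. The reachable set at any time is found exactly, by maximizing a linear function on a slice of a cube. This also strengthens the time estimate: for every such state, large or small, the algebraic formula differs from the minimum time by at most $2\pi$, and this constant cannot be lowered. The proof provides an explicit open-loop control leading to the state.

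\medskip\noindent
\textsc{Keywords}: string control, reachable sets, minimum time, double integrator

\medskip\noindent
\textsc{MSC 2010:} 93B03, 93C20, 49J20.
\end{abstract}

\section{Introduction}

Consider the string equation
\[
	h_{tt}-h_{xx}=u(t)\delta(x),\qquad |u|\le1,
\]
on the circle $\SI=\R/2\pi\Z$, where $h$ is even in $x$ and the control $u$ is measurable. Write $\av{G}=\frac1{2\pi}\int_0^{2\pi}G\D x$ for the mean of a function and $\|G\|$ for its norm in $L_\infty(\SI)$. As in~\cite{LO}, we describe the state by $F=h_x-h_t$ and $f=\av{h}$. After the harmless change of $u$ to $-u$, the motion from rest obeys
\begin{equation}\label{eq:system}
	F_t+F_x=u\delta,\qquad \dot f=-\av{F},\qquad (F,f)|_{t=0}=(0,0).
\end{equation}
Let $D(T)\subset L_\infty(\SI)\times\R$ be the set of states reachable at time $T$. The problem is to find the reach time
\[
	T(F,f)=\inf\{T\ge0:(F,f)\in D(T)\}.
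\]

Lokutsievskiy and Ovseevich~\cite{LO} proved two theorems about this problem.\footnote{All references to~\cite{LO} are to its arXiv text of February 2022.} The first gives the Minkowski function of the limit $D_\infty$ of the rescaled reachable sets. The second compares $T(F,f)$ with
\[
	\T(F,f)=\max\{2\pi\|F\|,\,T_1\},
\]
where $T_1$ is the positive root of
\begin{equation}\label{eq:T1}
	2\big|2f+T_1\av{F}\big|=\frac{T_1^2}{2\pi}-2\pi\av{F^2}.
\end{equation}
It says that for some constant $C$ and all states with $R=\|F\|+|f|^{1/2}\ge C$,
\begin{equation}\label{eq:LO}
	1-CR^{-1/2}\le\frac{T(F,f)}{\T(F,f)}\le1+CR^{-1}.
\end{equation}
We prove both theorems from scratch, the second in the stronger form $|T(F,f)-\T(F,f)|\le2\pi$.

\subsection{Strategy}

The argument of~\cite{LO} goes through the dual space. It starts from the limit support function, found by Fedorov and Ovseevich~\cite{FO}, and extends it to $L_\infty^*$ by the Gelfand representation and the Yosida--Hewitt theory. It then solves a Karush--Kuhn--Tucker system in a space of measures. Finally it studies how the root of an algebraic equation responds to a perturbation. That equation degenerates at certain states with constant $F$, and this produces the exponent $-1/2$ in~\eqref{eq:LO}.

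We work with the controls themselves. The value $F(x)$ is the sum of the values of the control at finitely many instants, one period apart. Different points $x$ use different instants, and they are coupled only through the number $f$. Once $F$ is fixed, the extreme values of $f$ are therefore obtained by making each of these finite sequences as large as possible at one end. This gives $D(T)$ exactly, by an inequality that differs from~\eqref{eq:T1} in small terms. These terms shrink just where~\eqref{eq:T1} degenerates, so that one extra period always absorbs them.

The ingredients have a history. The summation formula for $F$ is in~\cite[Section~7]{FO}, and \cite[Example~1]{LO} uses it to find the attainable values of $f$ for one particular $F$. Gugat, Leugering and Sklyar~\cite{GLS} solved minimum-norm problems for a string controlled at both ends by reducing them to pointwise constraints, with one further integral constraint in the Neumann case. Our reduction is of the same kind. Lemma~\ref{lm:cube} is a finite form of the bathtub principle~\cite[Theorem~1.14]{LL}, and it amounts to the familiar description of the reachable polygons of a discrete-time double integrator (cf.~\cite{Gao}). What we add is the resulting formula for $D(T)$ and its comparison with~\eqref{eq:T1}. No result of these works is used in the proofs.

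\subsection{Outline}

\begin{enumerate}
	\item Section~\ref{sec:exact} describes $D(T)$ for every $T\ge0$.
	\item Section~\ref{sec:limit} computes the Minkowski function of $D_\infty$ and its supporting functionals (Theorem~\ref{thm:minkowski}, which is Theorem~1 of~\cite{LO}).
	\item Section~\ref{sec:time} estimates the reach time (Theorem~\ref{thm:time}, which contains Theorem~2 of~\cite{LO}). Its proof needs only Section~\ref{sec:exact}.
	\item Section~\ref{sec:control} records the controls that the proof provides. They are open-loop; the feedback law of~\cite[Section~10]{LO} is not treated here.
\end{enumerate}

\section{Reachable sets in finite time}\label{sec:exact}

Fix $T\ge0$, and let $p=T/2\pi$ be the number of periods, not necessarily an integer. For $x\in[0,2\pi)$, let $n=n(x)$ be the number of points of $x+2\pi\Z$ in $[0,T)$. Put
\[
	v(s)=u(T-s),\qquad v_k(x)=v(x+2\pi k)\quad(0\le k<n).
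\]
Choosing an admissible control is the same as choosing measurable functions $v_k$ with $|v_k|\le1$. The first equation in~\eqref{eq:system} transports the load with unit speed, and it gives $\av{F(\cdot,t)}=\frac1{2\pi}\int_0^tu$. Hence the state at time $T$ is
\begin{equation}\label{eq:solution}
	F(x)=\sum_{k=0}^{n-1}v_k(x),\qquad f=-\frac1{2\pi}\int_0^Ts\,v(s)\D s.
\end{equation}
It follows that $2f+T\av F=\frac1{2\pi}\int_0^T(T-2s)v(s)\D s$. At $s=x+2\pi k$ we split the weight as
\[
	\frac{T-2s}{2\pi}=e+c_k,\qquad\text{where}\quad e=p-\frac x\pi-(n-1),\quad c_k=n-1-2k,
\]
and obtain
\begin{equation}\label{eq:moment}
	\frac f\pi+p\av F-\av{eF}=\Big\langle\sum_{k=0}^{n-1}c_kv_k\Big\rangle.
\end{equation}

The functions $n$ and $e$ are easy to describe. Write $p=N+\rho$ with $N\in\Z$ and $0\le\rho<1$. On $[0,2\pi\rho)$ we have $n=N+1$ and $e=\rho-x/\pi$. On $[2\pi\rho,2\pi)$ we have $n=N$ and $e=1+\rho-x/\pi$. On each of the two arcs, $e$ is odd about the midpoint. Therefore
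\begin{equation}\label{eq:ne}
	|n-p|\le1,\quad \av n=p,\quad \av{n^2}=p^2+\rho(1-\rho),\qquad |e|\le1,\quad \av e=\av{en}=0.
\end{equation}

It remains to find the range of the sum in~\eqref{eq:moment} for a single $x$. Let $\sat z=\max\{-1,\min\{1,z\}\}$, and put $r(n,a)=4\theta(1-\theta)\in[0,1]$, where $\theta$ is the fractional part of $(n+a)/2$.

\begin{lemma}\label{lm:cube}
	Let $n\ge0$ be an integer and $|a|\le n$. On the set of $(v_0,\dots,v_{n-1})\in[-1,1]^n$ with $\sum v_k=a$, the maximum and minimum of $\sum c_kv_k$ are $\pm\frac12\big(n^2-a^2-r(n,a)\big)$. They are attained at $v_k=\sat(a\pm c_k)$.
\end{lemma}

\begin{proof}
	Write $(n+a)/2=j+\theta$ with $j\in\Z$. The weights $w_k=(1+v_k)/2$ lie in $[0,1]$ and have sum $j+\theta$. Since $\sum c_k=0$, we have $\sum c_kv_k=2\sum c_kw_k$. The $c_k$ decrease, so this is largest when the first $j$ weights equal $1$, the next one (if any) equals $\theta$, and the rest vanish. As $a+c_k=2(j-k)+2\theta-1$, this choice is $v_k=\sat(a+c_k)$. Its value is
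	\[
		2j(n-j)+2\theta(n-1-2j)=2(j+\theta)(n-j-\theta)-2\theta(1-\theta)=\tfrac12\big(n^2-a^2-r(n,a)\big).
	\]
	Reversing the order of the indices changes $c_k$ to $-c_k$ and gives the minimum.
\end{proof}

\begin{proposition}\label{prop:exact}
	A state $(F,f)$ belongs to $D(T)$ if and only if $|F|\le n$ almost everywhere and
	\begin{equation}\label{eq:exact}
		2\Big|\frac f\pi+p\av F-\av{eF}\Big|\le\big\langle n^2-F^2-r(n,F)\big\rangle.
	\end{equation}
\end{proposition}

\begin{proof}
	Necessity follows from~\eqref{eq:solution}, \eqref{eq:moment} and Lemma~\ref{lm:cube} with $a=F(x)$. Conversely, if both conditions hold, choose $\lambda\in[-1,1]$ with
	\[
		2\Big(\frac f\pi+p\av F-\av{eF}\Big)=\lambda\big\langle n^2-F^2-r(n,F)\big\rangle
	\]
	and put
	\begin{equation}\label{eq:control}
		u(T-x-2\pi k)=v_k(x)=\frac{1+\lambda}2\sat\big(F(x)+c_k\big)+\frac{1-\lambda}2\sat\big(F(x)-c_k\big).
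	\end{equation}
	This control is admissible. By the lemma, $\sum v_k=F$ and $2\sum c_kv_k=\lambda(n^2-F^2-r(n,F))$. So the control produces $F$ by~\eqref{eq:solution}, and it produces $f$ by~\eqref{eq:moment}.
\end{proof}

\section{The limit set and its Minkowski function}\label{sec:limit}

A pair $(\Phi,\phi)\in L_\infty^*(\SI)\times\R$ acts on a state by $\Phi(F)+2\pi f\phi$, where $\Phi(F)=\int_0^{2\pi}\Phi F\D x$ if $\Phi\in L_1(\SI)$. In~\cite{LO}, the set $D_\infty$ is defined to consist of the states such that
\begin{equation}\label{eq:Dinfty}
	\Phi(F)+2\pi f\phi\le\Big\langle\int_0^1|\Phi-\phi\tau|\D\tau\Big\rangle
	\qquad\text{for all }(\Phi,\phi)\in L_1(\SI)\times\R.
\end{equation}
It is clearly convex. Let $\mu_{D_\infty}$ be its Minkowski function, and let $s_{D_\infty}(\Phi,\phi)$ be the supremum of $\Phi(F)+2\pi f\phi$ over $D_\infty$. That $D_\infty$ is the limit of the rescaled reachable sets is recovered in Remark~\ref{rm:limit}.

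\begin{theorem}\label{thm:minkowski}
	Let $(F,f)\in L_\infty(\SI)\times\R$, $b=\av F+2f$ and $\mu=\mu_{D_\infty}(F,f)$. Then
	\begin{equation}\label{eq:mu}
		\mu=2\pi\max\Big\{\|F\|,\ |b|+\sqrt{b^2+\av{F^2}}\Big\}.
	\end{equation}
	If $\mu>2\pi\|F\|$, then exactly one pair $(\Phi,\phi)\in L_\infty^*(\SI)\times\R$ satisfies $\Phi(F)+2\pi f\phi=\mu$ and $s_{D_\infty}(\Phi,\phi)=1$, namely
	\begin{equation}\label{eq:normal}
		\phi=\frac{4\mu^2\sign b}{\mu^2+4\pi^2\av{F^2}},\qquad \Phi=\frac\pi\mu|\phi|F+\frac\phi2.
	\end{equation}
\end{theorem}

\begin{proof}
	For real $z$ and $\phi$ we have the standard identity for the Huber function,
	\begin{equation}\label{eq:huber}
		\int_{-1/2}^{1/2}|z-\phi\tau|\D\tau=\max_{|a|\le1}\Big(az+\frac{|\phi|}4(1-a^2)\Big).
	\end{equation}
	Indeed, both sides equal $|z|$ if $|z|\ge|\phi|/2$, and $z^2/|\phi|+|\phi|/4$ otherwise. With $G=2\pi F$ and $\Psi=\Phi-\phi/2$, inequality~\eqref{eq:Dinfty} reads
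	\begin{equation}\label{eq:test}
		\av{G\Psi}+\pi b\phi\le\Big\langle\int_{-1/2}^{1/2}|\Psi-\phi\tau|\D\tau\Big\rangle.
	\end{equation}
	We claim that it holds for all $(\Psi,\phi)$ if and only if
	\begin{equation}\label{eq:primal}
		\|G\|\le1\qquad\text{and}\qquad 4\pi|b|\le1-\av{G^2}.
	\end{equation}
	If~\eqref{eq:primal} holds, take $a=G(x)$ and $z=\Psi(x)$ in~\eqref{eq:huber} and average to get~\eqref{eq:test}. Conversely, \eqref{eq:test} with $\phi=0$ and arbitrary $\Psi$ gives $\|G\|\le1$. Then $\phi=\pm2$ and $\Psi=G$ give $\av{G^2}\pm2\pi b\le(\av{G^2}+1)/2$. This proves the claim.

	Thus for $\nu>0$ we have $(F,f)\in\nu D_\infty$ exactly when $\nu\ge2\pi\|F\|$ and $\nu^2-4\pi|b|\nu-4\pi^2\av{F^2}\ge0$. Solving the quadratic inequality gives~\eqref{eq:mu}.

	Now let $\mu>2\pi\|F\|$. Then $b\ne0$, because $\av{F^2}\le\|F\|^2$. Near $(F,f)$ the maximum in~\eqref{eq:mu} is given by its second entry, so $\mu_{D_\infty}$ is differentiable at $(F,f)$. The two conditions on $(\Phi,\phi)$ say that this linear functional is at most $\mu_{D_\infty}$ everywhere and equals it at $(F,f)$. The derivative has this property, since $\mu_{D_\infty}$ is convex and positively homogeneous. No other functional has it, since the difference has a minimum at $(F,f)$.

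	To find the derivative $\mu'$ in a direction $(F',f')$, put $\sigma=\sign b$ and differentiate $\mu^2-4\pi\sigma b\mu-4\pi^2\av{F^2}=0$:
	\[
		(2\mu-4\pi\sigma b)\,\mu'=4\pi\sigma\mu\big(\av{F'}+2f'\big)+8\pi^2\av{FF'}.
	\]
	With $(\Phi,\phi)$ as in~\eqref{eq:normal}, the quadratic equation shows that $2\mu-4\pi\sigma b=4\mu/|\phi|$. Hence $\mu'=\int_0^{2\pi}\Phi F'\D x+2\pi f'\phi$.
\end{proof}

\section{The reach time}\label{sec:time}

\begin{theorem}\label{thm:time}
	For every nonzero $(F,f)\in L_\infty(\SI)\times\R$, equation~\eqref{eq:T1} has exactly one positive root, and
	\begin{equation}\label{eq:additive}
		|T(F,f)-\T(F,f)|\le2\pi.
	\end{equation}
	Moreover,
	\begin{equation}\label{eq:relative}
		\left|\frac{T(F,f)}{\T(F,f)}-1\right|\le\frac{2\pi}{\|F\|+|f|^{1/2}}.
	\end{equation}
	In particular, \eqref{eq:LO} holds with $C=2\pi$.
\end{theorem}

\begin{proof}
	Put $\T=\T(F,f)$, $m=|\av F|$ and
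	\[
		Q(p)=p^2-\av{F^2}-2\Big|\frac f\pi+p\av F\Big|,
	\]
	so that~\eqref{eq:T1} is the equation $Q(T_1/2\pi)=0$. By the triangle inequality,
	\begin{equation}\label{eq:growth}
		Q(p')-Q(p)\ge(p'-p)(p'+p-2m)\qquad\text{for }p'\ge p\ge0.
	\end{equation}
	If $Q(p)\ge0$, then $p^2\ge\av{F^2}\ge m^2$, and so $Q(p')>Q(p)$ for all $p'>p$. Since $Q(0)<0$ and $Q(p)\to+\infty$, there is exactly one positive root, and for $p\ge0$
	\begin{equation}\label{eq:sublevel}
		\T\le2\pi p\quad\Longleftrightarrow\quad\|F\|\le p\ \text{ and }\ Q(p)\ge0.
	\end{equation}

	Take $T=2\pi p$, and let $\Delta$ be the right side of~\eqref{eq:exact} minus its left side. Both $\av{n^2}-p^2$ and $\av{r(n,F)}$ lie in $[0,1]$, so $|\Delta-Q(p)|\le1+2|\av{eF}|$. Suppose that $w$ is a bounded function with $|F|\le w$ and $\av{ew}=0$. Then for either sign
	\[
		|\av{eF}|=|\av{e(w\pm F)}|\le\av{w\pm F}=\av w\pm\av F,
	\]
	and therefore
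	\begin{equation}\label{eq:error}
		|\Delta-Q(p)|\le1+2(\av w-m).
	\end{equation}
	By~\eqref{eq:ne}, the condition $\av{ew}=0$ holds for $w=n$ and for constant $w$. We use each choice once.

	\emph{Lower bound.} Let $(F,f)\in D(T)$. By Proposition~\ref{prop:exact}, $|F|\le n\le p+1$ and $\Delta\ge0$. Inequalities~\eqref{eq:growth} and~\eqref{eq:error} with $w=n$ give
	\[
		Q(p+1)\ge Q(p)+1+2(p-m)\ge\Delta\ge0.
	\]
	Hence $\T\le T+2\pi$ by~\eqref{eq:sublevel}.

	\emph{Upper bound.} Let $T\ge\T+2\pi$. By~\eqref{eq:sublevel}, $|F|\le p-1\le n$ and $Q(p-1)\ge0$. Inequalities~\eqref{eq:error} with $w=p-1$ and~\eqref{eq:growth} give
	\[
		\Delta\ge Q(p)-1-2(p-1-m)\ge Q(p-1)\ge0.
	\]
	Hence $(F,f)\in D(T)$ by Proposition~\ref{prop:exact}. This proves~\eqref{eq:additive}.

	Finally, at $p=\T/2\pi$ condition~\eqref{eq:sublevel} gives $\|F\|\le p$ and $|f|/\pi\le pm+p^2/2\le3p^2/2$. Thus $\|F\|+|f|^{1/2}\le4p\le\T$, and~\eqref{eq:relative} follows from~\eqref{eq:additive}.
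\end{proof}

\begin{example}
	The constant $2\pi$ is sharp in both directions, even for arbitrarily large states. Let $N\ge1$ be an integer and $0<\varepsilon<1$.

	For $F\equiv N+\varepsilon$ and $f=-\pi(N+\varepsilon)^2$ we have $\T=2\pi(N+\varepsilon)$. The condition $|F|\le n$ forces $T(F,f)\ge2\pi(N+1)$. So $T(F,f)-\T\ge2\pi(1-\varepsilon)$.

	On the other hand, the state reached by $u\equiv1$ in time $2\pi(N+\varepsilon)$ has $\|F\|=N+1$. For this state, $\T-T(F,f)\ge2\pi(1-\varepsilon)$.
\end{example}

\begin{remark}\label{rm:limit}
	Let $C(T)(F,f)=(F/T,f/T^2)$. Comparing~\eqref{eq:primal} with~\eqref{eq:sublevel}, we see that $\T(F,f)\le T$ exactly when $C(T)(F,f)\in D_\infty$. The two bounds in the proof therefore say that, for $T>2\pi$,
	\[
		C(T-2\pi)^{-1}D_\infty\subset D(T)\subset C(T+2\pi)^{-1}D_\infty.
	\]
	Since $D_\infty$ is bounded, the Hausdorff distance from $C(T)D(T)$ to $D_\infty$ is $O(1/T)$.
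\end{remark}

\section{Optimal and nearly optimal controls}\label{sec:control}

\begin{corollary}
	Let $(F,f)\in L_\infty(\SI)\times\R$ be nonzero. With $T=\T(F,f)+2\pi$, formula~\eqref{eq:control} defines an admissible control that leads from rest exactly to $(F,f)$, in a time exceeding the minimum by at most $4\pi$. With $T=T(F,f)$, the same formula defines a time-optimal control.
\end{corollary}

\begin{proof}
	The first assertion follows from the upper bound in the proof of Theorem~\ref{thm:time} and from~\eqref{eq:additive}. For the second we must check that $(F,f)\in D(T)$ at $T=T(F,f)$. Choose $T_i\to T$ with $(F,f)\in D(T_i)$. For every $x\notin T+2\pi\Z$, the value $n(x)$ at time $T_i$ eventually equals its value at time $T$, and $e(x)$ converges. Both conditions of Proposition~\ref{prop:exact} then pass to the limit, the second by bounded convergence.
\end{proof}

\end{document}
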